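# Approximation thresholds for routing single source unsplittable flows in rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single source unsplittable flow problem, each commodity must be sent from a common source to its sink along one path. We study two optimization versions in which capacities may not be violated: routing all commodities in few rounds, and routing as much demand as possible in one round. The graph is directed, and we make the standard assumption that no demand exceeds the smallest capacity.

We prove that it is NP-hard to distinguish instances that can be routed in one round from instances that need three. This raises the lower bound on the approximability of the number of rounds from 2 to 3. It also determines the approximation threshold when all demands are within a factor $\Delta\le 2$ of each other: unless P = NP, the threshold is 2 for $1<\Delta\le 3/2$ and 3 for $3/2<\Delta\le 2$. For every $\Delta>1$, a lower bound of 2 persists when the optimum is large, which rules out the additive approximation that Skutella (2002) left open. For the maximum routable demand, we show that the threshold is exactly $1/2$ for $1<\Delta\le 3/2$ and strictly smaller for every $\Delta>3/2$.

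**Key words.** approximation algorithm – hardness of approximation – network flow – routing in rounds – unsplittable flow

## 1. Introduction

*Problem definition, notation, and basics.* An instance consists of a directed graph $G=(V,E)$ with capacities $u_e>0$, a source $s$, and $k$ commodities. Commodity $i$ has a demand $d_i>0$ and a sink $t_i$ that is reachable from $s$. We allow parallel edges, which can be removed by subdivision.

A *round* is a set of commodities together with one $s$-$t_i$-path for each of them, such that the demands routed across any edge $e$ sum to at most $u_e$. We write $d_{\max}$, $d_{\min}$, and $u_{\min}$ for the largest demand, the smallest demand, and the smallest capacity. An instance is *balanced* if $d_{\max}\le u_{\min}$; this is also known as the no-bottleneck assumption. Its *spread* is $d_{\max}/d_{\min}$.

Our proofs rely on two classical results only.

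**Theorem 1.**

a) (See [1].) *If a min-cost flow problem with finite integral capacities and integral demands is feasible, then it has an integral optimal solution, which can be found in polynomial time.*

b) (Fortune, Hopcroft, and Wyllie [5].) *Given a directed graph $H$ and distinct vertices $x_1,x_2,y_1,y_2$, it is NP-complete to decide whether $H$ contains an $x_1$-$y_1$-path and an $x_2$-$y_2$-path that are edge-disjoint.*

*Optimization versions.* We consider two problems that go back to Kleinberg [7].

- *Minimum number of rounds.* Cover all commodities with as few rounds as possible. We denote the optimal number by OPT.
- *Maximum routable demand.* Find a round of largest total demand.

*Known results.* For balanced instances, constant factor results for both problems were obtained by Kleinberg [7] and improved by Kolliopoulos and Stein [8]. Dinitz, Garg, and Goemans [4] achieve performance guarantee 5 for the number of rounds and 0.226 for the routable demand. These are also the guarantees reported in the recent account of Debgupta, Morell, and Skutella [3]. Skutella [11] gives an 8-approximation algorithm for the number of rounds subject to a hard budget on the routing cost. Recent progress has concentrated on the version in which capacities may be exceeded; see Kumar and Swamy [9].

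Much less is known about lower bounds. Deciding whether one round suffices is NP-complete, so the number of rounds cannot be approximated within a factor below 2 unless P = NP. Skutella [11, Section 6] points out that this argument only concerns instances with OPT = 1. He leaves open whether OPT + 1 rounds can always be achieved in polynomial time, as in edge coloring. There is an instance with a feasible splittable flow that needs three rounds [4], but this only limits algorithms that are compared against splittable flows.

For the routable demand, the strong hardness results that we are aware of all use unbalanced instances. This applies to the bound $1/2$ in [11, Theorem 10] and to the polynomial bounds of Shepherd and Vetta [10]; see also Azar and Regev [2] for the cardinality objective. These reductions control the path of a commodity by means of edges that are too small for it. In a balanced instance there are no such edges.

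*Contribution of this paper.* Our main result is the following.

**Theorem 2.** *Fix $1<\Delta\le2$ and consider balanced directed instances of spread at most $\Delta$. Unless P = NP, the best performance guarantee achievable in polynomial time for the minimum number of rounds is exactly 2 if $\Delta\le 3/2$, and exactly 3 if $\Delta>3/2$.*

In particular, general balanced instances cannot be approximated within a factor below 3. We also answer Skutella's question in the negative: for no $\Delta>1$ and $\varepsilon>0$ can one guarantee $(2-\varepsilon)\,\mathrm{OPT}+o(k)$ rounds, unless P = NP. Table 1 lists these results together with those for the routable demand.

| bound on the spread | rounds | rounds, allowing an additive constant | routable demand |
|---|---|---|---|
| $\Delta=1$ | 1 | 1 | 1 |
| $1<\Delta\le 3/2$ | 2 | 2 | $1/2$ |
| $3/2<\Delta\le 2$ | 3 | $[2.02,\ 3]$ | $[1/3,\ 0.498]$ |
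| none | $[3,\ 5]$ | $[2.02,\ 5]$ | $[0.226,\ 0.498]$ |

**Table 1.** Approximation thresholds for balanced directed instances, assuming P ≠ NP. An interval means that the threshold lies in that range. The values 5 and 0.226 are from [4].

The algorithms needed for the first three rows are simple, and the new work is in the lower bounds. We borrow two ideas. Replacing the crossings of a planar layout by copies of a disjoint paths instance is due to Guruswami et al. [6]. Shepherd and Vetta [10] combine such a layout with slightly different demands in the single-sink setting.

We add two constructions for the balanced case. The first is recursive. It uses edges that accept every single commodity but only certain pairs, and it forces every round to omit almost half of the commodities. The second links several networks that are tight at this rate of one half, so that an additional loss in one of them cannot be recovered in the others.

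*Organization of the paper.* Section 2 gives the algorithm, and Section 3 introduces the building blocks of the reductions. Section 4 treats nearly uniform demands. Section 5 treats spread above $3/2$ and completes the proof of Theorem 2.

## 2. The basic algorithm

The algorithm treats every demand as if it were $d_{\max}$ and represents rounds by copies of the graph. Both devices are standard, see [4, 8, 11]. We include the analysis because its exact form matches our lower bounds.

**Theorem 3.** *Let $\Delta\ge1$ and $\rho:=\lceil 2\Delta\rceil-1$. For balanced instances of spread at most $\Delta$, there is a $\rho$-approximation algorithm for the minimum number of rounds and a $1/\rho$-approximation algorithm for the maximum routable demand.*

*Proof.* Let $c_e:=\lfloor u_e/d_{\max}\rfloor\ge1$. Call a set of commodities *safe* if it can be routed with at most $c_e$ paths on each edge $e$. Such a routing is a round.

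In an arbitrary round, the number of paths on $e$ is at most
$$
\frac{u_e}{d_{\min}}\;<\;\Delta(c_e+1)\;\le\;\frac{(\rho+1)(c_e+1)}{2}\;\le\;\rho c_e+1 .
$$
The last inequality is equivalent to $(\rho-1)(c_e-1)\ge0$. Hence a round has at most $\rho c_e$ paths on $e$.

Next, suppose that a set $K$ of commodities can be routed with at most $Qc_e$ paths on each edge $e$, where $Q$ is a positive integer. We claim that $K$ can be partitioned into $Q$ safe sets. Take $Q$ copies of $G$ with capacities $c_e$ and identify their sources. For each $i\in K$, add a vertex of demand 1 and join every copy of $t_i$ to it by an edge of capacity 1. Sending $1/Q$ units along every copy of every given path is feasible. By Theorem 1 a), there is an integral feasible flow, and its path decomposition gives the partition.

An optimal solution to the rounds problem has at most $\rho\,\mathrm{OPT}\cdot c_e$ paths on $e$ in total. Solving the flow problem above for $Q=1,2,\dots$ therefore yields at most $\rho\,\mathrm{OPT}$ rounds.

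By the same claim, a round of maximum demand is the union of $\rho$ safe sets. It thus suffices to compute a safe set of maximum demand. This is a min-cost circulation problem: give each $e\in E$ capacity $c_e$ and cost 0, and add for each commodity $i$ an edge from $t_i$ to $s$ of capacity 1 and cost $-d_i$. □

## 3. The basic construction

For the rest of the paper, fix an instance $H$ of the problem in Theorem 1 b). We call $H$ *positive* if the two paths exist and *negative* otherwise.

In all our instances, the demands lie in $(1/2,1]$ and the capacities are at least 1. They are therefore balanced. A *wire* is an edge of capacity 1. In any round, a wire carries at most one commodity.

*Crossbars.* Let $\pi$ be a permutation of $\{1,\dots,w\}$, written as a sequence of transpositions of adjacent positions. The *crossbar* for $\pi$ is built as follows. We start with $w$ *input wires*, which occupy positions $1,\dots,w$ from left to right. For each transposition $(i,i+1)$ in turn, we add a new copy of $H$ whose edges all have capacity 1. The wires currently in positions $i$ and $i+1$ end at its vertices $x_1$ and $x_2$, respectively. A new wire leaving $y_2$ takes position $i$, and a new wire leaving $y_1$ takes position $i+1$. The wires that occupy the positions at the end are the *output wires*. The tails of the input wires and the heads of the output wires are specified when the crossbar is used.

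**Lemma 1.**

a) *If $H$ is positive, the crossbar contains $w$ edge-disjoint paths that join input $i$ to output $\pi(i)$, for $i=1,\dots,w$.*

b) *If $H$ is negative, any edge-disjoint paths from inputs to outputs leave the crossbar in the left-to-right order in which they enter it.*

*Proof.* For a), use the two disjoint paths in every copy of $H$.

For b), follow the steps of the construction. After each step, every path uses exactly one of the current wires, and different paths use different wires. The step for $(i,i+1)$ only affects paths in positions $i$ and $i+1$, and these paths remain in those two positions. The order can therefore change only if there are two such paths and they trade places. But then they contain edge-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$ in a copy of $H$. □

*Shifters.* A *module* is an instance that is used as a part of a larger one. Its source is called its *root*, and its *size* is the number of its commodities. A module is attached to the rest of the graph only by edges entering its root. Every round of the larger instance thus induces a round of the module.

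Let $L_1,\dots,L_p,S_1,\dots,S_q$ be modules of the same even size $n$, arranged from left to right in this order. Let $\beta_1,\dots,\beta_q\in(1/2,1]$ satisfy, for every $j$,
$$
\text{all demands in } S_j \text{ are at most } \beta_j, \text{ and all demands in modules to the left of } S_j \text{ exceed } \beta_j. \tag{1}
$$
The *shifter* on these modules contains one crossbar with $(p+q)n$ positions, which is connected as follows.

- For each $j=1,\dots,q$ there are $n/2$ *pair edges* of capacity $2\beta_j$. They leave a common vertex $v_j$ and form *group* $j$. Each pair edge has its own head, whose only outgoing edges are two consecutive input wires. Group $j$ feeds the inputs $(j-1)n+1,\dots,jn$.
- The remaining $pn$ input wires, at the right end, are the *bypass wires*.
- The output wires are divided into consecutive blocks of $n$. The blocks end at the roots of $L_1,\dots,L_p,S_1,\dots,S_q$, in this order.
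- The permutation is the cyclic shift by $pn$ positions to the right.

Schematically, the two sides of the crossbar are as follows.

```
inputs:    | group 1 | group 2 | ... | group q |  bypass wires  |
outputs:   |  L_1  ...  L_p  |   S_1   |   S_2   | ... |  S_q   |
```

A shifter is attached to the rest of the graph only at $v_1,\dots,v_q$ and at the tails of the bypass wires. Each of its commodities, if routed, traverses the crossbar exactly once, and no other commodity enters the crossbar. The pair edges inherit a left-to-right order from the wires that they feed. In a round, a pair edge carries at most two commodities. We call it *doubled* if it carries two.

**Lemma 2.**

a) *Let $H$ be positive, and suppose that each module can be routed in one round. Then all commodities of the shifter can be routed simultaneously within its capacities, with those of $S_j$ starting at $v_j$ and those of $L_1,\dots,L_p$ starting on distinct bypass wires.*

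b) *Let $H$ be negative. In any round, if the module of commodity $i$ is to the left of the module of commodity $i'$, then $i$ enters the crossbar to the left of $i'$.*

c) *Let $H$ be negative. If a round has a doubled pair edge, then for some $j\in\{1,\dots,q\}$ it contains at most $jn/2$ commodities from the $p+j-1$ modules to the left of $S_j$.*

*Proof.* For a), put two commodities of $S_j$ on each edge of group $j$, which is possible by (1). The cyclic shift maps the inputs of group $j$ to the block of $S_j$, and the bypass wires to the blocks of $L_1,\dots,L_p$. Now apply Lemma 1 a).

Part b) follows from Lemma 1 b), since the paths of a round are edge-disjoint inside the crossbar.

For c), let $e$ be the leftmost doubled pair edge, and let $j$ be its group. One of the two commodities on $e$, say $i^*$, has demand at most $\beta_j$. By (1), it belongs to one of $S_j,\dots,S_q$. By b), every routed commodity from a module to the left of $S_j$ enters the crossbar to the left of $i^*$. It therefore uses $e$ or a pair edge to the left of $e$. There are at most $jn/2$ such edges, and each carries at most one commodity other than $i^*$. □

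## 4. Hardness for nearly uniform demands

**Theorem 4.** *Fix $\Delta>1$, $\varepsilon>0$, and an integer $R\ge1$. For balanced directed instances of spread at most $\Delta$, it is NP-hard to distinguish between the following cases.*

*(i) All commodities can be routed in $R$ rounds.*

*(ii) Every round contains at most a fraction $(1/2+\varepsilon)/R$ of the commodities, and at most the same fraction of the total demand.*

*This holds for instances with $NR$ commodities, where $N$ depends only on $\varepsilon$.*

Consider a shifter with $p=1$ and $H$ negative. If no pair edge is doubled, then little more than half of the commodities are routed. Otherwise, Lemma 2 c) limits some initial segment of the modules to one half. This segment may be short, so a single shifter forces only a small loss. We amplify the loss by nesting shifters.

**Lemma 3.** *Fix $\gamma>0$ and an interval $I\subseteq(1/2,1]$ of positive length with rational endpoints. Given $H$, one can construct in polynomial time a module with the following properties.*

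a) *All demands lie in $I$. Each commodity has its own sink, whose only incoming edge is a wire. The size of the module is a multiple of 6 that depends only on $\gamma$.*

b) *If $H$ is positive, all commodities can be routed in one round.*

c) *If $H$ is negative, every round contains at most a fraction $1/2+\gamma$ of the commodities.*

*Proof.* Choose an integer $m\ge2$ with $1/(2m)\le\gamma$. For all intervals $I$ as in the statement, we define modules $M_h(I)$ of size $6m^h$ by induction on $h$.

The module $M_0(I)$ consists of a root and six wires that lead to six sinks. Each sink has one commodity, whose demand is the midpoint of $I$.

For $h\ge1$, choose pairwise disjoint closed subintervals $I_0,I_1,\dots,I_{m-1}$ of $I$, in decreasing order, each of positive length and with rational endpoints. Form the shifter with $p=1$, $q=m-1$, and
$$
L_1:=M_{h-1}(I_0),\qquad S_j:=M_{h-1}(I_j),\qquad \beta_j:=\max I_j .
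$$
Condition (1) holds. We obtain $M_h(I)$ by identifying $v_1,\dots,v_q$ and the tails of all bypass wires into one vertex, the new root. If $H$ is positive, then $M_h(I)$ can be routed in one round, by Lemma 2 a) and induction.

Now let $H$ be negative, and define
$$
\gamma_0:=\frac12,\qquad \gamma_h:=\max\Big\{\frac1{2m},\ \Big(1-\frac1m\Big)\gamma_{h-1}\Big\}.
$$
We show that a round of $M_h(I)$ contains at most a fraction $1/2+\gamma_h$ of the commodities. This is trivial for $h=0$. Let $h\ge1$ and $n:=6m^{h-1}$, and consider the outermost shifter.

If none of its pair edges is doubled, then the number of routed commodities is at most
$$
(m-1)\frac n2+n\;=\;mn\Big(\frac12+\frac1{2m}\Big).
$$
Otherwise, Lemma 2 c) gives an index $j\ge1$ such that the first $j$ modules together contribute at most $jn/2$ commodities. By induction for the other $m-j$ modules, the number of routed commodities is at most
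$$
\frac{jn}2+(m-j)\,n\Big(\frac12+\gamma_{h-1}\Big)\;\le\; mn\Big(\frac12+\Big(1-\frac1m\Big)\gamma_{h-1}\Big).
$$
This completes the induction.

For $h=\lceil m\ln m\rceil$ we have $\gamma_h=1/(2m)\le\gamma$, so $M_h(I)$ has all three properties. It consists of a constant number of copies of $H$ and a constant number of further vertices and edges. Its demands and capacities do not depend on $H$. □

*Proof of Theorem 4.* Choose a rational $\eta\in(0,1/2)$ so small that
$$
\frac1{1-\eta}\le\Delta\qquad\text{and}\qquad \frac{1/2+\varepsilon/2}{1-\eta}\le\frac12+\varepsilon .
$$
The module from Lemma 3 with $\gamma=\varepsilon/2$ and $I=[1-\eta,1]$ proves the theorem for $R=1$.

For general $R$, keep the graph and replace each commodity by $R$ identical copies. If $H$ is positive, then $R$ rounds suffice. Since each sink is entered by a single wire, a round contains at most one copy of each commodity. It is therefore a round of the original instance, and (ii) follows if $H$ is negative. □

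**Corollary 1.** *Let $\Delta>1$ and $\varepsilon>0$, and assume P ≠ NP. For balanced directed instances of spread at most $\Delta$, no polynomial time algorithm guarantees $(2-\varepsilon)\,\mathrm{OPT}+o(k)$ rounds, and there is no $(1/2+\varepsilon)$-approximation algorithm for the maximum routable demand.*

*Proof.* The second statement is the case $R=1$ of Theorem 4.

For the first, apply Theorem 4 with $\varepsilon/8$ in place of $\varepsilon$. In case (ii), at least $R/(1/2+\varepsilon/8)\ge(2-\varepsilon/2)R$ rounds are needed. Since $k=NR$ with $N$ independent of $R$, the additive term is below $\varepsilon R/2$ for a sufficiently large constant $R$. In case (i), the algorithm would then use fewer than $(2-\varepsilon/2)R$ rounds and would distinguish the two cases. □

By Theorem 3, both bounds in Corollary 1 are tight for $\Delta\le3/2$.

## 5. Hardness for spread above 3/2

**Theorem 5.** *Fix $\Delta>3/2$ and an integer $R\ge1$. For balanced directed instances of spread at most $\Delta$, it is NP-hard to distinguish between the following cases.*

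*(i) All commodities can be routed in $R$ rounds.*

*(ii) Every round contains at most a fraction $0.495/R$ of the commodities and at most a fraction $0.498/R$ of the total demand.*

*This holds for instances with $NR$ commodities, where $N$ is an absolute constant.*

We first explain the idea. When the spread exceeds $3/2$, an edge can have room for three small commodities but only one large commodity. We put such edges in front of the groups of a shifter whose modules $L_i$ have large demands. If $H$ is negative, the large commodities are forced into the groups, where they use capacity inefficiently. This pushes additional small commodities onto the bypass wires. The bypass wires of one shifter have room for them. We therefore make these wires compete with the leftmost groups of the next shifter, so that the losses add up along a chain.

*The instance.* We use eight shifters, numbered $r=1,\dots,8$, each with
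$$
p=48\qquad\text{and}\qquad q=112 .
$$
Choose a rational $\eta>0$ such that $2/3-3000\eta>\max\{1/2,\,1/\Delta\}$. In particular, $\eta<1/18000$. Let
$$
\beta_{r,j}:=\frac23-3\eta\big((r-1)q+j\big)\qquad\text{for } 1\le r\le8,\ 1\le j\le q .
$$

All modules come from Lemma 3 with $\gamma=0.001$, so they have a common size $n$ that is divisible by 6. In shifter $r$, the modules $L_{r,1},\dots,L_{r,p}$ have demands in $[1-\eta,1]$, and we call their commodities *large*. The module $S_{r,j}$ has demands in $[\beta_{r,j}-\eta,\ \beta_{r,j}]$, and we call its commodities *small*. Condition (1) holds with the numbers $\beta_{r,1},\dots,\beta_{r,q}$. Every demand is at least $2/3-2689\eta$. Hence all demands exceed $1/2$, and the spread is at most $\Delta$.

Let $v_{r,j}$ be the common tail of group $j$ in shifter $r$. The shifters are connected to the source $s$ as follows.

- For all $r$ and $j$ there are $n/3$ parallel *triple edges* of capacity $2-3\eta$ from a vertex $w_{r,j}$ to $v_{r,j}$. If $r=1$ or $j>p$, then $w_{r,j}:=s$. Otherwise $w_{r,j}$ is a new vertex.
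- For each $r=1,\dots,7$ there are $pn$ *link edges* of capacity $1+\beta_{r+1,1}$. Each leads from $s$ to a new vertex with exactly two outgoing edges. The first is a bypass wire of shifter $r$, a different one for each link edge. The second is a wire to one of $w_{r+1,1},\dots,w_{r+1,p}$, and each of these vertices receives $n$ such wires.
- The bypass wires of shifter 8 start at $s$.

All capacities are at least 1, so the instance is balanced.

**Lemma 4.** *If $H$ is positive, all commodities can be routed in one round.*

*Proof.* We route the commodities inside the shifters as in Lemma 2 a), and it remains to bring them there from $s$.

For $r\le7$, each large commodity of shifter $r$ uses the link edge in front of its bypass wire. For $j\le p$, the $n$ commodities of $S_{r+1,j}$ use the $n$ link edges that lead to $w_{r+1,j}$, one each. Each of these link edges then carries one large commodity and one small commodity of shifter $r+1$, for a total of at most $1+\beta_{r+1,1}$.

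Finally, for all $r$ and $j$, the commodities of $S_{r,j}$ travel from $w_{r,j}$ to $v_{r,j}$ with three on each triple edge. This is feasible because $3\beta_{r,j}\le2-9\eta$. □

For the negative case we record two consequences of the choice of capacities.

**(A)** A triple edge carries at most one large commodity, because $2(1-\eta)>2-3\eta$.

**(B)** A link edge between shifters $r$ and $r+1$ cannot carry both a commodity of shifter $r$ and a large commodity of shifter $r+1$. Indeed, their demands would sum to at least
$$
(\beta_{r,q}-\eta)+(1-\eta)\;=\;1+\beta_{r+1,1}+\eta .
$$

From now on we count commodities in *units* of $n/6$, so these counts need not be integers. Each module contains 6 units. In any round,

- a group without doubled edges carries at most 3 units,
- a group carries at most 2 units of large commodities, by (A), and
- the bypass wires of a shifter carry at most $6p$ units in total.

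Given a round, let $x(M)$ be the number of units that it contains from module $M$. Here $M$ ranges over the $8(p+q)=1280$ modules $L_{r,i}$ and $S_{r,j}$. The *deficit* of $M$ is $\delta(M):=\max\{0,\,3-x(M)\}$.

**Lemma 5.** *If $H$ is negative, then in every round the deficits sum to at least 48.*

*Proof.* Let $D_r$ be the sum of the deficits in shifter $r$, and suppose that $D:=\sum_r D_r<48$. Any $\ell$ modules of shifter $r$ together contribute at least $3\ell-D_r$ units to the round. In the first three steps we consider a fixed shifter $r$.

*Step 1: No pair edge of the shifter is doubled.* Otherwise, Lemma 2 c) gives an index $j$ with
$$
3(p+j-1)-D_r\;\le\;3j .
$$
Then $D_r\ge3p-3>48$, a contradiction. Hence each group carries at most 3 units.

*Step 2: No large commodity uses a bypass wire.* Otherwise, by Lemma 2 b), all routed small commodities of the shifter use bypass wires as well. This gives $3q-D_r\le6p$. Then $D_r\ge336-288=48$, again a contradiction.

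*Step 3: A lower bound on the use of the first $p$ groups and the bypass wires.* The round contains at least $3p-D_r>2p$ units of large commodities of the shifter. By Step 2 they all use groups, and each group takes at most 2 units of them. Let $t$ be the largest index of a group that carries a large commodity. Then $t>p$. By Lemma 2 b), no small commodity uses a group with index below $t$. In particular,
$$
\text{groups } 1,\dots,p \text{ carry only large commodities.} \tag{2}
$$

Let $a_r$ be the number of units in groups $1,\dots,p$, and let $z_r$ be the number of units on the bypass wires. By (2), we have $a_r\le2p$. Write $D_r=D'+D''$, where $D'$ is the deficit of the modules $L_{r,i}$ and $D''$ is that of the modules $S_{r,j}$.

The large commodities use groups $1,\dots,t$. The small commodities use groups $t,\dots,q$ and the bypass wires. Therefore
$$
3p-D'\;\le\;a_r+2(t-p)\qquad\text{and}\qquad 3q-D''\;\le\;3(q-t+1)+z_r .
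$$
The first inequality gives $t\ge(5p-a_r-D')/2$, and the second gives $z_r\ge3t-3-D''$. Combining them and using $a_r\le2p$, we obtain
$$
a_r+z_r\;\ge\;\frac{15p}{2}-\frac{a_r}{2}-3-\frac32D'-D''\;\ge\;\frac{13p}{2}-3-\frac32D_r\;=\;309-\frac32D_r . \tag{3}
$$

*Step 4: Summing over the shifters.* Let $r\le7$. Every commodity counted by $z_r$ or by $a_{r+1}$ uses one of the $pn$ link edges between shifters $r$ and $r+1$. Each link edge carries at most one commodity of either kind, since the edges leaving its head are wires. By (2) for shifter $r+1$ and by (B), it cannot carry one of each. Thus
$$
z_r+a_{r+1}\;\le\;6p\;=\;288 .
$$
Together with $z_8\le288$ and $a_1\le2p=96$, this yields
$$
\sum_{r=1}^8(a_r+z_r)\;\le\;8\cdot288+96\;=\;2400 .
$$
On the other hand, (3) and $D<48$ give
$$
\sum_{r=1}^8(a_r+z_r)\;\ge\;2472-\frac32D\;>\;2400 .
$$
This contradiction proves the lemma. □

*Proof of Theorem 5.* The instance can be built in polynomial time and has $N=1280n$ commodities. Let $R=1$. If $H$ is positive, then (i) holds by Lemma 4.

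Let $H$ be negative, and consider any round. Lemma 3 c) gives $x(M)\le3.006$ for every module $M$. By the definition of the deficit, it follows that
$$
x(M)\;\le\;3.006-\delta(M). \tag{4}
$$
By Lemma 5, the fraction of the commodities contained in the round is at most
$$
\frac{1280\cdot3.006-48}{1280\cdot6}\;=\;0.49475\;<\;0.495 .
$$

To bound the routed demand, let $b(M)\in(1/2,1]$ be the upper end of the demand interval of $M$, and let $W:=\sum_M b(M)\le1280$. Each demand in $M$ is at least $b(M)-\eta\ge(1-2\eta)\,b(M)$. The total demand is therefore at least $(1-2\eta)\,nW$. By (4) and Lemma 5, the routed demand is at most
$$
\frac n6\sum_M x(M)\,b(M)\;\le\;\frac n6\Big(3.006\,W-\frac{48}{2}\Big)\;\le\;\Big(0.501-\frac1{320}\Big)nW\;=\;0.497875\,nW .
$$
Since $2\eta<1/9000$, the ratio is less than $0.498$. Hence (ii) holds.

For general $R$, replace each commodity by $R$ copies, as in the proof of Theorem 4. □

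**Corollary 2.** *Let $\Delta>3/2$. For balanced directed instances of spread at most $\Delta$, it is NP-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}\ge3$, even if the number of commodities is a fixed constant. Unless P = NP, no polynomial time algorithm for balanced directed instances of spread at most $\Delta$ guarantees $2.02\,\mathrm{OPT}+o(k)$ rounds, and none has a performance guarantee above $0.498$ for the maximum routable demand.*

*Proof.* In case (ii) of Theorem 5, at least $R/0.495>2.0202\,R$ rounds are needed. For $R=1$, this means at least three rounds. For a sufficiently large constant $R$, it exceeds $2.02R+o(NR)$. The statement on the routable demand is the case $R=1$. □

*Proof of Theorem 2.* Theorem 3 gives performance guarantee 2 for $\Delta\le3/2$ and 3 for $\Delta\le2$. Corollary 1 excludes every guarantee below 2 for $\Delta>1$. Corollary 2 excludes every guarantee below 3 for $\Delta>3/2$. □

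## 6. Further remarks

Our lower bounds use no costs. They therefore apply to the budgeted problems studied in [11], even if the budget may be exceeded by an arbitrary factor. The matching upper bounds in Theorem 3 are for the problem without a budget.

We have not determined the threshold for unrestricted spread. For the number of rounds it now lies between 3 and 5. If every balanced instance with a feasible splittable flow could be routed in three rounds in polynomial time, the threshold would be exactly 3. For spread above $3/2$, the exact thresholds for the routable demand and for the asymptotic number of rounds are also open, and we have not optimized the constants $0.498$ and $2.02$.

Finally, the reductions rely on the hardness of finding two disjoint paths in a general directed graph. They do not cover acyclic or undirected graphs, and it would be interesting to know whether the same thresholds hold there.
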